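# THE CRITICAL DELAY OF MIXED BLOCK RELAXATION FOR QUASI-VARIATIONAL INEQUALITIES IS NOT COMPUTABLE

Claude

*Autonomous unpublished manuscript*

## Introduction -

MIELLOU's mixed relaxation algorithm converges monotonically when it starts from a supersolution. This holds for any blocks and any bound on the delays, provided that the delays preserve order. We ask how far the condition on the initial vector can be relaxed. For block relaxation, we show that no computable condition is both necessary and sufficient for convergence to the maximal solution.

In the first paragraph we fix a class of problems with an M-matrix and a continuous, isotone, concave obstacle, in which all iterates are 0–1 vectors. We define the critical delay as the least delay bound under which the maximal solution can be missed.

In the second paragraph we attach to each Turing machine a problem of this class with two blocks, together with an initial vector. The critical delay lies between $\tau$ and $\beta^2\tau$, where $\tau$ is the running time of the machine and $\beta$ the dimension. This remains true when the blocks are swept cyclically, and for blocks of size at most two. The third paragraph contains the proofs.

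In the fourth paragraph we show that the example cannot be simplified in several natural ways. Within the same class, the critical delay is computable for point relaxation in free order, for delays that need not preserve order, and for cyclic sweeps in which operator and obstacle share one delay.

## § I - BACKGROUND: a class of problems; runs of the mixed algorithm; the critical delay

We order $R^\beta$ componentwise and write $\mathbf 1=(1,\dots,1)$. The coordinates are split into $\alpha$ consecutive blocks. We write $u_j$ for block $j$ of $u$, and $u(l)$ for coordinate $l$. The quasi-variational inequality is:

$$(1.1)\qquad 0\le u\le\Phi(u),\qquad (Au-f,\,v-u)\ge0\quad\text{for all } 0\le v\le\Phi(u).$$

We make the following hypotheses.

(1.2) $A=I-E$, where $E$ is a strictly lower triangular 0–1 matrix vanishing on the diagonal blocks. Moreover $f\in\{0,1\}^\beta$ and $f+E\mathbf 1\ge\mathbf 1$.

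(1.3) For each $l$ there is a family $\mathcal B_l$, possibly empty, of nonempty sets of coordinates such that
$$\Phi(u)(l)=\min\Big(1,\ \min_{B\in\mathcal B_l}\sum_{k\in B}u(k)\Big).$$

(1.4) The initial vector $u^0$ belongs to $\{0,1\}^\beta$.

Thus $A$ is an M-matrix, and $\Phi$ is continuous, isotone and concave on $R_+^\beta$. All of MIELLOU's hypotheses on the operator and the obstacle hold. Only his condition $f\le Au^0$ is dropped.

Take his Gauss–Seidel parameters $\omega_j=1$, $\theta_j=0$. If the operator reads $w$ and the obstacle reads $w'$, the solution of his subproblem $j$ is block $j$ of
$$G(w,w')=\min\big(f+Ew,\ \Phi(w')\big).$$
The map $G$ is isotone and preserves 0–1 vectors. The solutions of (1.1) are the fixed points of $F(u)=G(u,u)$, and the maximal solution is $\mathbf 1$.

**Definition 1 -** A *run with delay bound $s$* is a sequence satisfying
$$(1.5)\qquad u_j^{p+1}=\begin{cases}G_j\big((u_1^{\sigma_1(p)},\dots,u_\alpha^{\sigma_\alpha(p)}),\ u^{\sigma(p)}\big)& j\in h(p),\\ u_j^p& j\notin h(p).\end{cases}$$
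Here each block belongs to infinitely many of the sets $h(p)$. The maps $\sigma,\sigma_1,\dots,\sigma_\alpha$ are isotone, and their values at $p$ lie between $\max(0,p-s)$ and $p$.

This is the general algorithm in the last remark of MIELLOU's paper. A run is *cyclic* if $h(p)=\{(p\bmod\alpha)+1\}$. It has a *common delay* if $\sigma_i=\sigma$ for all $i$.

**Definition 2 -** A run *fails* if it does not converge to $\mathbf 1$. The *critical delay* $s^*$ is the least $s$ for which some run with delay bound $s$ fails. If no run fails, $s^*=\infty$.

For a given $s$, one can decide whether $s^*\le s$. The last $s+1$ iterates and the current delays range over a finite graph. It suffices to look for a reachable closed walk that updates every block and contains an iterate other than $\mathbf 1$.

**Remark -** Delays were introduced by CHAZAN and MIRANKER. When they need not preserve order, convergence is governed by nested boxes: BERTSEKAS gave the sufficient condition, and ÜRESIN and DUBOIS a converse on finite sets.

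The closest earlier result is due to ENGELBERG, FABRIKANT, SCHAPIRA and WAJC, who proved that guaranteed convergence of asynchronous best-response dynamics is undecidable. What is new here is that undecidability occurs under the order hypotheses of monotone relaxation, already with two blocks swept cyclically. The two-sided estimate of the critical delay and the boundary given by Propositions 2 and 3 are also new.

Several ideas are borrowed. The principle that losses in a bounded channel must eventually stop comes from ABDULLA and JONSSON and from MAYR. Deterministic tiles are used as in KARI and in MAZOYER and RAPAPORT, and KLINKHAMER and EBNENASIR applied periodic tilings to livelocks on rings. Coding a bit by two coordinates is standard in circuit theory.

## § II - CONSTRUCTION OF A PROBLEM FROM A TURING MACHINE -

### The diagram of the machine -

Let $M$ be a Turing machine with $q$ states and two tape symbols, started on a blank tape. Let $\tau\in\{1,2,\dots,\infty\}$ be its running time.

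Let $\Sigma$ consist of the tape symbols and the *heads*, which are pairs (symbol, state). Write $\square$ for the blank and $\gamma_0$ for the initial head. We agree that the halting step erases the head. The configurations $\eta_t:Z\to\Sigma$ then obey a local rule
$$\eta_{t+1}(z)=\varphi\big(\eta_t(z-1),\eta_t(z),\eta_t(z+1)\big),$$
where $\varphi$ produces no head from three tape symbols. The configuration $\eta_t$ is blank outside $[-t,t]$, and it contains a head exactly when $t<\tau$.

Let $\Gamma=\Sigma\sqcup\Sigma^2$, with $(\square,\square)$ identified with $\square$. Define $\psi:\Gamma^2\to\Gamma$ by
$$\psi(x,y)=(x,y),\qquad \psi\big((x,y),(y',z)\big)=\varphi(x,y,z)\qquad(x,y,y',z\in\Sigma),$$
and by $\psi=\square$ in the remaining cases. An element of $\Gamma$ is *active* if it contains a head.

Put $D(0,0)=\gamma_0$. For all other $i,j\ge0$ put
$$D(i,j)=\psi\big(D(i-1,j),D(i,j-1)\big),$$
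where an entry with an index $-1$ is $\square$. Let $z=(i-j)/2$. By induction, $D(i,j)=\eta_t(z)$ if $i+j=2t$, and $D(i,j)=(\eta_t(z-\frac12),\eta_t(z+\frac12))$ if $i+j=2t+1$. Also, $\psi$ maps inactive arguments to an inactive value. Hence:

(2.1) The diagonal $i+j=d$ contains an active cell exactly when $d\le2\tau-1$. Every active cell is reached from the origin by a path of active cells with steps $(1,0)$ and $(0,1)$.

### Tiles -

A *tile* is an element $x=(\ell(x),a(x),b(x),\gamma(x))$ of $T=Z_3\times Z_2\times Z_2\times\Gamma$. We call $\ell(x)$ its *label*. An ordered pair $(x,y)$ of tiles is a *wall* if $a(x)\ne a(y)$, and a *floor* if $b(x)\ne b(y)$.

We define a partial map $\delta:T^2\to T$. Its domain is given by
$$(2.2)\qquad \ell(y)=\ell(x)+1;\qquad \gamma(x)\text{ is inactive at a wall};\qquad \gamma(y)\text{ is inactive at a floor}.$$
Its value is
$$(2.3)\qquad \delta(x,y)=\big(\ell(y),\ a(y)+1,\ b(x)+1,\ \gamma\big).$$
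Here $\gamma=\gamma_0$ if $(x,y)$ is both a wall and a floor. Otherwise $\gamma=\psi(\gamma(x),\gamma(y))$, with the first argument replaced by $\square$ at a wall and the second replaced by $\square$ at a floor.

### The problem associated with $M$ -

Put $m=|T|+2$, and fix a bijection $\kappa:T\to\{2,\dots,m-1\}\subset Z_m$. The set of *letters* is $L=T\sqcup Z_m$. There are two kinds of rules $(x,y)\to z$.

- *Tile rules:* $(x,y)\to\delta(x,y)$ for $(x,y)$ in the domain of $\delta$.
- *Starting rules:* $(x,y)\to x+y+1$ for $x,y\in Z_m$ with $x-y\in\{0,1\}$, and $(\kappa(c),0)\to c$ for $c\in T$.

No two rules have the same left side.

The coordinates are, in this order, a coordinate $\circ$, group 1, group 2, and a coordinate $*$. For each $x\in L$, group $j$ contains a *pair* of coordinates $(j,x,+)$, $(j,x,-)$. So $\beta=4|L|+2=8m-6=O(q^2)$. Put
$$Z_j(x)=\{(j,x,+)\}\cup\{(j,x',-):x'\ne x\}.$$
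Group $j$ *carries* the letter $x$ if it equals 0 on $Z_j(x)$ and 1 elsewhere.

For each rule $(x,y)\to z$, let $B=Z_1(x)\cup Z_2(y)$, with $*$ added if it is a starting rule. Put $B$ into $\mathcal B_l$ for every $l\in Z_1(z)\cup Z_2(z)$. This defines $\Phi$. In particular $\Phi(u)(\circ)=\Phi(u)(*)=1$.

The only nonzero entry of $E$ is in position $(*,\circ)$. The vector $f$ equals 1 except for $f(*)=0$. Thus an update sets $\circ$ to 1, copies the delayed value of $\circ$ into $*$, and sets every other coordinate to its obstacle.

In $u^0$, both groups carry $0\in Z_m$, and $u^0(\circ)=u^0(*)=0$.

We consider two partitions into blocks. The *coarse* one has two blocks: $\circ$ with group 1, and group 2 with $*$. The *fine* one has as its blocks $\circ$, the pairs, and $*$. Hypotheses (1.2)–(1.4) hold for both.

**Proposition 1 -** *For both partitions of this problem:*

*(i) every run with delay bound $s<\tau$ equals $\mathbf 1$ from some step on;*

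*(ii) if $\tau<\infty$, some cyclic run with delay bound $\beta^2\tau$ does not converge.*

*Hence $\tau\le s^*\le\beta^2\tau$.*

**Corollary -** *For problems satisfying (1.2)–(1.4) with two blocks, the property $s^*=\infty$ is undecidable, and is $\Pi^0_1$-complete. The largest finite critical delay in dimension at most $\beta$ eventually exceeds every computable function of $\beta$. The same holds for blocks of size at most two, and if only cyclic runs are admitted.*

Indeed, $s^*=\infty$ exactly when $M$ does not halt, and $s^*\le s$ is decidable for each $s$. In dimension $O(q^2)$, the largest finite critical delay is at least RADÓ's maximal running time of a halting $q$-state machine. That function eventually exceeds every computable function.

When the order of the updates is free, a single delay suffices.

**Proposition 2 -** *From $M$ one can compute:*

*(i) a problem satisfying (1.2)–(1.4), with $A=I$ and three blocks, for which every run with a common delay converges to $\mathbf 1$ if and only if $M$ does not halt;*

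*(ii) a map $\Psi$ of a cube $\{0,1\}^n$ into itself, not required to be isotone, with the following properties. Its only fixed point is $\mathbf 1$. For point relaxation (1.5) with $G(w,w')=\Psi(w')$, every run from every initial vector converges if and only if $M$ does not halt.*

## § III - PROOFS OF PROPOSITIONS 1 AND 2 -

### Sequences of tiles -

**Lemma 1 -** *(i) If $\tau<\infty$ and $N=3\tau$, there are tiles $c_n$, $n\in Z$, with $c_n=\delta(c_{n-N-1},c_{n-N})$.*

*(ii) Let $N\ge1$ and $\{P,Q\}=\{N,N+1\}$. If tiles $d_k$ satisfy $d_k=\delta(d_{k-P},d_{k-Q})$ for all large $k$, then $\tau\le N-1$.*

*Proof.* (i) Put $i(n)=n\bmod N$ and $j(n)=(-n)\bmod(N+1)$. Reducing the first three entries modulo 3, 2 and 2, let
$$c_n=\Big(n,\ \Big\lfloor\frac nN\Big\rfloor,\ \Big\lfloor\frac{n-1}{N+1}\Big\rfloor,\ D\big(i(n),j(n)\big)\Big).$$
The pair $(c_{n-N-1},c_{n-N})$ is a wall exactly when $i(n)=0$, and a floor exactly when $j(n)=0$. Replacing $n$ by $n-N-1$ lowers $i$ by one cyclically and keeps $j$. Replacing $n$ by $n-N$ lowers $j$ by one cyclically and keeps $i$. Since $N-1\ge2\tau$, column $N-1$ and row $N$ of $D$ are inactive by (2.1). Since also $3\mid N$, conditions (2.2) and (2.3) hold.

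(ii) Take $k_0$ large and put $X(i,j)=d_{k_0+iP+jQ}$. For $i,j\ge0$,
$$X(i,j)=\delta\big(X(i-1,j),X(i,j-1)\big),\qquad X(i+Q,j)=X(i,j+P).$$
By (2.3), the bit $a$ alternates along each column. The arguments at $(i,j)$ form a wall exactly when $X(i,j)$ and $X(i-1,j)$ have the same bit $a$. For $i\ge1$ this does not depend on $j$, so we may speak of wall columns.

Suppose that $r$ of the columns $i+1,\dots,i+Q$ are walls. From $(i,j)$ to $(i+Q,j)$, the bit $a$ changes $Q-r$ times. From $(i,j)$ to $(i,j+P)$, it changes $P$ times. The two end tiles are equal and $P-Q$ is odd, so $r$ is odd. Thus any $Q$ consecutive columns contain a wall. In the same way, using $b$, any $P$ consecutive rows contain a floor.

Take consecutive walls $i_0<i_1$ and consecutive floors $j_0<j_1$. On the rectangle $[i_0,i_1)\times[j_0,j_1)$, induction gives
$$\gamma(X(i,j))=D(i-i_0,j-j_0).$$
By (2.2), the last column and the last row of this rectangle are inactive. By (2.1), every active cell $(i,j)$ of $D$ therefore satisfies $i\le Q-2$ and $j\le P-2$. Hence $2\tau-1\le2N-3$. ∎

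### Proof of Proposition 1 (i) -

Suppose that no pair of a 0–1 vector $u$ equals $(0,0)$. Then $u$ vanishes on $Z_j(x)$ only if group $j$ carries $x$. So there are two possibilities:

- $\Phi(u)=\mathbf 1$;
- the groups carry the left side of exactly one applicable rule $(x,y)\to z$, and both groups of $\Phi(u)$ carry $z$.

In either case no pair of $\Phi(u)$ equals $(0,0)$. Neither partition splits a pair, so this property passes from $u^0$ to all iterates.

Call a time $p$ *live*, with *output* $z$, if $u^p$ is in the second case. In any run, the coordinates $\circ$ and $*$ equal 1 from some time $p_0$ on. If only finitely many times are live, all coordinates eventually equal 1.

So assume that a run with delay bound $s$ has infinitely many live times. We prove that $\tau\le s$. All times and indices below are taken sufficiently large.

**Step 1: the origin of each letter.** From time $p_0$ on, only tile rules apply. Cut the sequence of live times $p\ge p_0$ into maximal stretches with the same output. Call these stretches *classes*, number them in order, and let $z_n$ be the output of class $n$.

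Let $p$ be live, and let group $j$ carry $x$ at time $p$. Let $e_j(p)<p$ be the last step at which $(j,x,+)$ was updated. That step wrote 0, so the time $\sigma(e_j(p))$ is live with output $x$. Let $\nu_j(p)$ be its class.

The output of $p$ is then $\delta(z_{\nu_1(p)},z_{\nu_2(p)})$, and (2.2) forces $\nu_1(p)\ne\nu_2(p)$. Since $\sigma(e_j(p))\to\infty$, there are infinitely many classes, and $\nu_j(p)\to\infty$.

Put $\rho(p)=\max(\nu_1(p),\nu_2(p))$. For live times $p<p'$ and $j=1,2$, we claim that
$$(3.1)\qquad \nu_j(p')=\nu_j(p)\quad\text{or}\quad\nu_j(p')\ge\rho(p).$$
If $e_j(p')<p$, the coordinate in question already vanished at time $p$. Then group $j$ carries the same letter at both times, and $e_j(p')=e_j(p)$. Otherwise $e_j(p')$ exceeds both $e_1(p)$ and $e_2(p)$, and the second alternative follows because $\sigma$ is isotone.

**Step 2: the lag becomes constant.** By (3.1), $\nu_1$, $\nu_2$ and $\rho$ are nondecreasing on live times.

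Suppose $p<p'$ and $\rho(p)=\rho(p')$. The group with the larger index at $p$ keeps that index. The index of the other group at $p'$ is then less than $\rho(p)$, so by (3.1) it is unchanged too. The same applies to all live times between $p$ and $p'$. Thus $p$ and $p'$ lie in one class.

Let $p_n$ be the first time of class $n$. We have shown that $\rho(p_n)$ is strictly increasing in $n$. Also $\rho(p_n)<n$, because $\sigma(e_j(p_n))<p_n$. So the positive integers $n-\rho(p_n)$ are nonincreasing, and they are eventually equal to a constant $N_0$.

Let $e=\max(e_1(p_n),e_2(p_n))$. The time $\sigma(e)$ lies in class $n-N_0$. Every live time in $(e,p_n]$ carries the same two letters as $p_n$, and so lies in class $n$. Hence the classes $n-N_0+1,\dots,n-1$ are contained in $(\sigma(e),e]$. This gives
$$(3.2)\qquad N_0-1\le s.$$

**Step 3: extraction of a sequence of tiles.** At time $p_n$, one group has index $n-N_0$ and the other has an index $\mu_n<n-N_0$. By (3.1), applied to $p_{n-1}$ and $p_n$, one of the following holds:

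(a) $\mu_n=n-N_0-1$;

(b) $\mu_n=\mu_{n-1}$, and this index belongs to the same group at both times.

Put $\ell_n=\ell(z_n)$ and $J=\{n:\ell_{n+1}\ne\ell_n\}$. In case (a), the tiles $z_{n-N_0-1}$ and $z_{n-N_0}$ are the two arguments of $\delta$. So $n-N_0-1\in J$.

In case (b), $z_{n-1}$ and $z_n$ are values of $\delta$ with one argument in common, in the same position. The label of either argument determines the labels of the other argument and of the value. So $n-N_0-1\notin J$ and $n-1\notin J$.

It follows that $n\notin J$ implies $n+N_0\notin J$. Hence $J$ is eventually periodic with period $N_0$. Since $\mu_n\to\infty$, case (a) occurs infinitely often, and $J$ is infinite. The two cases also show, by induction, that $\mu_n$ is the largest element of $J$ less than $n-N_0$.

List $J$ as $n_1<n_2<\cdots$. Let $N$ be the number of its elements in a period, so that $1\le N\le N_0$. Put $d_k=z_{n_k}$. Then
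$$n_k-N_0=n_{k-N},\qquad \mu_{n_k}=n_{k-N-1}.$$
So $d_k$ is the value of $\delta$ at $d_{k-N-1}$ and $d_{k-N}$, taken in some order. This order is determined by
$$\varepsilon_k=\ell(d_{k-N})-\ell(d_{k-N-1})\in\{1,-1\}\subset Z_3 .$$
If $\varepsilon_{k+1}=-\varepsilon_k$, then $d_k$ and $d_{k+1}$ are computed from the same ordered pair of labels, and so have the same label. This contradicts the definition of $J$.

The order is therefore eventually constant, and Lemma 1 (ii) applies. With (3.2) we obtain $\tau\le N-1\le s$. ∎

### Proof of Proposition 1 (ii) -

Take $N=3\tau$ and the tiles $c_n$ of Lemma 1 (i). We first use the coarse partition. Group 1 is updated at even steps and group 2 at odd steps. Put
$$p'=2m(N+1),\qquad p''=p'+2(N+1).$$
Let $\sigma_i(p)=0$ for $p<p''$, and $\sigma_i(p)=p$ afterwards. Then $u^p(*)=0$ for $p\le p''$, so the starting rules apply to these iterates. It remains to choose $\sigma$.

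*First phase.* For $p<p'$, take $\sigma(p)=\lfloor p/2\rfloor$. By induction, at each time $t\le p'$ the groups carry $(\lceil t/2\rceil,\lfloor t/2\rfloor)$ modulo $m$, and the output is $t+1$ modulo $m$. At time $p'$ they carry $(0,0)$.

*Second phase.* For $n=0,\dots,N$, take
$$\sigma(p'+2n)=m(N+1+n)+\kappa(c_n)-1,\qquad \sigma(p'+2n+1)=m(N+1+n)+m-1.$$
These times increase and lie in $[p'/2,p')$. The two steps write $\kappa(c_n)$ in group 1 and $0$ in group 2. So the time $t_n=p'+2n+1$ has output $c_n$.

*Third phase.* For every $n\ge0$, step $p''+2n$ writes $c_n$ in group 1, and step $p''+2n+1$ writes $c_{n+1}$ in group 2. To write $c_n$ with $n\le N$, the step reads the time $t_n$. To write $c_n$ with $n>N$, it reads the time $p''+2(n-N)$. At that time the groups carry $(c_{n-N-1},c_{n-N})$, so the output is $c_n$.

The map $\sigma$ is isotone and satisfies $\sigma(p)\le p$. Consecutive tiles $c_n$ have different labels, so the run does not converge. In the third phase the delays are at most $2N+1$. Hence all delays are less than
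$$p''=(2m+2)(3\tau+1)\le2\beta\tau.$$

For the fine partition, replace each step by the $|L|+1$ steps that update the corresponding fine blocks in order, all reading the same vectors. The resulting run is cyclic. Its delays are at most $(|L|+1)p''\le\beta^2\tau$. ∎

### Proof of Proposition 2 -

(i) Delete the coordinate $\circ$, and take $E=0$, $f=\mathbf 1$. Use as blocks the two groups and $\{*\}$. The maps $\sigma_i$ now have no effect, so we may take them equal to $\sigma$.

The coordinate $*$ equals 1 after its first update, so the proof of Proposition 1 (i) applies unchanged. For a failing run, use the one just constructed, and update $*$ exactly at the steps $p\ge p''$.

(ii) In the problem of (i), keep only $*$ and the coordinates $(j,x,+)$. Define $\Psi$ by substituting $1-u(j,x,+)$ for $u(j,x,-)$ in $\Phi$.

The proof of Proposition 1 (i) uses only these facts about a run:

- $*$ is eventually 1;
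- at a live time, each group has exactly one vanishing $+$ coordinate;
- a $+$ coordinate is set to 0 only by reading a live time with the corresponding output.

These facts hold for $\Psi$ from every initial vector. The failing run is the same as in (i).

Finally, a fixed point other than $\mathbf 1$ would have $u(*)=1$, and would carry equal letters in the two groups, forming the left side of a tile rule. Condition (2.2) excludes this. ∎

## § IV - CASES IN WHICH THE CRITICAL DELAY IS COMPUTABLE -

**Proposition 3 -** *Under (1.2)–(1.4), the critical delay, finite or infinite, is computable in each of the following cases:*

*(i) every block has one coordinate; then $s^*$ is $0$ or $\infty$, and it is found with $O(\beta)$ evaluations of $F$;*

*(ii) the maps $\sigma,\sigma_i$ in Definition 1 are not required to be isotone;*

*(iii) only runs with a common delay are admitted, and either $\alpha\le2$ or only cyclic runs are admitted.*

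*Proof.* In each case the test for a fixed bound $s$ given in § I remains valid. So it suffices to decide whether some run fails.

(i) Iterate $v\mapsto\min(v,F(v))$ from $u^0$. After at most $\beta$ steps we reach a vector $v\le u^0$ with $v\le F(v)$. The vectors $F^i(v)$ then increase to a fixed point $\bar v$ in at most $\beta$ steps.

Every iterate of every run is at least $v$. If all late iterates are at least $F^i(v)$, then all sufficiently late ones are at least $F^{i+1}(v)$. So $\bar v=\mathbf 1$ implies $s^*=\infty$.

Conversely, take all delays zero. Update only the coordinates that decrease until $v$ is reached, and then update all coordinates at every step. This run converges to $\bar v$. So $\bar v\ne\mathbf 1$ implies $s^*=0$.

(ii) Call a nonempty set $S\ne\{\mathbf 1\}$ of 0–1 vectors *sustained* if every block $v_j$ of every $v\in S$ can be written as $G_j(w,w')$, where $w'\in S$ and each block of $w$ is taken from a member of $S$.

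The vectors that occur infinitely often in a failing run form a sustained set. Conversely, suppose that a finite sequence of steps visits all members of a sustained set. We can then rebuild these members in turn forever, one block at a time, always reading their most recent occurrences. This gives a failing run with bounded delays.

Whether such a finite sequence exists is a reachability question in the finite graph of pairs (current vector, set of vectors visited).

(iii) We use the finite-tree method for well-structured systems; see FINKEL and SCHNOEBELEN. In a *weak run*, the delay bound is replaced by the condition $\sigma(p)\to\infty$. The *window* at time $p$ is the word
$$W_p=(u^{\sigma(p-1)},\dots,u^p),\qquad \sigma(-1)=0.$$

*If a weak run fails, then some run fails.* Choose $v\ne\mathbf 1$ and times $p_1<p_2<\cdots$, all congruent modulo $\alpha$, such that $u^{p_i}=v$, $\sigma(p_{i+1}-1)\ge p_i$, and every block is updated during $[p_i,p_{i+1})$.

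HIGMAN's lemma states that every infinite sequence of words over a finite alphabet contains a word that is a subsequence of a later one. So $W_{p_i}$ embeds in $W_{p_k}$ for some $i<k$. Both words end in $v$, so we may match their last letters.

Replay the steps of $[p_i,p_k)$ from time $p_k$. Replace each reading in $W_{p_i}$ by its match in $W_{p_k}$, and translate each later reading by $p_k-p_i$. This reproduces the same iterates and ends with the same window $W_{p_k}$. Repeating the replay forever gives a failing run with bounded delays. It is cyclic if the original was.

*Rounds.* Now suppress consecutive repetitions in windows. In the cyclic case, also record $p\bmod\alpha$. A step becomes the following *move* on words:

1. Delete a proper prefix, possibly empty.
2. In a copy of the last letter, replace the blocks in $h(p)$ by those of $F(\text{first letter})$.
3. Append the result if it differs from the last letter.

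A sequence of moves is a *round* if it ends as soon as every block has been updated and all letters of the initial word, except possibly the last, have been deleted.

Every weak run splits into infinitely many rounds. Conversely, every infinite sequence of rounds is realized by a weak run: always read the latest available time of the constant stretch represented by the first letter. A weak run fails exactly when its word never becomes the one-letter word $(\mathbf 1)$.

Consider a round that starts from a word of length $\lambda$. While the first letter stays in place, each block changes at most once. So at most $\alpha\lambda$ letters are appended while the first letter belongs to the initial word.

In the cyclic case, at most $\alpha$ further moves end the round. If $\alpha\le2$, all further moves but the last can update only one fixed block. Among these moves, each appended letter requires a new deletion, so the length does not grow. In both cases the length never exceeds $(\alpha+1)(\lambda+1)$ during the round.

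The words reachable in one round therefore form a finite, computable set. Form the tree of successive rounds from $(u^0)$, omitting the word $(\mathbf 1)$. By König's lemma, this tree is finite exactly when no weak run fails, that is, when no run fails. Explore the tree while testing the bounds $s=0,1,2,\dots$ in parallel. One of the two searches terminates. ∎

**Remarks -**

- For point relaxation in free order, Proposition 3 (i) replaces the supersolution condition by an exact and inexpensive test within our class. Proposition 1 shows that no such test exists for blocks of size two. Checking all delay bounds up to a computable function of the dimension cannot replace one.

- With one block, $E=0$ and Proposition 3 (iii) applies, so two blocks is the least number possible in Proposition 1. With a common delay, three blocks is the least number possible in Proposition 2 (i). For cyclic sweeps, undecidability requires the operator and the obstacle to be read with different delays, which is the mixing that MIELLOU introduced.

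- The isotone examples necessarily have several solutions. If $\mathbf 1$ is the only solution, the first half of the proof of Proposition 3 (i), with $v=0$, gives convergence for any blocks. Proposition 2 (ii) shows that uniqueness of the fixed point no longer helps once isotonicity is abandoned.

- We claim no lower bound for MIELLOU's particular schedule, in which the obstacle is refreshed every $r$ sweeps and the operator is not delayed. We have not determined how fast the critical delay can grow in Proposition 3 (iii), nor whether point relaxation restricted to cyclic runs with separate delays is decidable.

## BIBLIOGRAPHY

ABDULLA, P.A. ; JONSSON, B.
Undecidable verification problems for programs with unreliable channels.
Inform. and Comput., 130, (1996), 71-90.

BERTSEKAS, D.P.
Distributed asynchronous computation of fixed points.
Math. Programming, 27, (1983), 107-120.

CHAZAN, D. ; MIRANKER, W.
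Chaotic relaxation.
Linear Algebra Appl., 2, (1969), 199-222.

ENGELBERG, R. ; FABRIKANT, A. ; SCHAPIRA, M. ; WAJC, D.
Best-response dynamics out of sync: complexity and characterization.
Proc. 14th ACM Conference on Electronic Commerce, (2013).

FINKEL, A. ; SCHNOEBELEN, Ph.
Well-structured transition systems everywhere!
Theoret. Comput. Sci., 256, (2001), 63-92.

HIGMAN, G.
Ordering by divisibility in abstract algebras.
Proc. London Math. Soc. (3), 2, (1952), 326-336.

KARI, J.
The nilpotency problem of one-dimensional cellular automata.
SIAM J. Comput., 21, (1992), 571-586.

KLINKHAMER, A.P. ; EBNENASIR, A.
Verifying livelock freedom on parameterized rings.
Michigan Technological University, Report CS-TR-13-01, (2013).

MAYR, R.
Undecidable problems in unreliable computations.
Theoret. Comput. Sci., 297, (2003), 337-354.

MAZOYER, J. ; RAPAPORT, I.
Global fixed point attractors of circular cellular automata and periodic tilings of the plane: undecidability results.
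Discrete Math., 199, (1999), 103-122.

MIELLOU, J.C.
A mixt relaxation algorithm applied to quasi-variationnal inequations.
Proc. 7th IFIP Conference on Optimization Techniques, Nice, (1975).

RADÓ, T.
On non-computable functions.
Bell System Tech. J., 41, (1962), 877-884.

ÜRESIN, A. ; DUBOIS, M.
Parallel asynchronous algorithms for discrete data.
J. ACM, 37, (1990), 588-606.
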